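# Performative Power without Personalization: Sharp Bounds for Euclidean Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt, Jagadeesan and Mendler-Dünner bound the performative power of a monopolist in strategic classification and show that personalized decisions attain the bound. We determine how far the bound can be improved when everyone must face the same classifier. We assume that cost and change are both Euclidean distance in $\mathbb R^d$, that participants share a common surplus, and that the firm may accept any closed set. If participants start at their original features, the worst-case fraction of power that the firm keeps is
$$1-\frac{\log\log d+\gamma+o(1)}{d}$$
as $d\to\infty$, where $\gamma$ is Euler's constant. Over arbitrary starting states, the worst-case fraction tends to $1/\sqrt2$, and we again find it up to $o(1/d)$. A random classifier that uses no data achieves both guarantees. The matching impossibility results follow from a sharp geometric inequality: a periodic point set that is within unit distance of nearly all of space must, on average, be closer than that by a definite margin, whatever its density.

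## 1 Introduction

A regulator concerned about a platform's influence might forbid it to treat participants individually. The platform would then publish one rule, and participants with the same features would receive the same decision. How much power would this take away?

Performative power, introduced by Hardt, Jagadeesan and Mendler-Dünner [2022], makes the question precise. It is the largest average change in participant data that a firm can cause. In strategic classification, those authors bound it by letting each participant move as far as their budget allows (their Lemma 4). They show that a firm that recognizes individuals attains this bound (their Proposition 5), while threshold rules need not.

That comparison changes two things at once, since a threshold rule is both anonymous and simple. Anonymity alone already creates a conflict. A demanding target meant for one participant is an easy target for a neighbor, and removing it may leave the first participant with nothing in reach. We compute the cost of this conflict.

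### 1.1 Our contribution

We work with Euclidean costs and distances, a common surplus, and arbitrary closed acceptance sets.

- For populations that start at their original features, an anonymous firm keeps a $1-(\log\log d+\gamma+o(1))/d$ fraction of its personalized power. There are populations on which no anonymous classifier does better (Theorem 2).
- From arbitrary starting states, personalization is worth a factor of at most $\sqrt2+o(1)$ as $d\to\infty$. We determine the worst case up to $o(1/d)$ (Theorem 3).
- In every dimension the factor is at most $1+\sqrt2$, which is tight for $d=1$ (Proposition 4).

The guarantees have short proofs. The main work is to show that they cannot be improved, which requires a statement about every possible placement of targets. Theorem 6 provides it.

### 1.2 Related work

We use the strategic classification model of Hardt et al. [2016]. For a firm that does not personalize, Hardt, Jagadeesan and Mendler-Dünner give a lower bound for one-dimensional thresholds that depends on the mass near the threshold (their Proposition 9). The survey of Hardt and Mendler-Dünner [2023] describes the effect of personalization qualitatively.

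The closest optimization problem is that of Ahmadi et al. [2022], who place targets on a line to maximize the total improvement of agents. They identify the interference between targets described above, and give algorithms and fairness guarantees. Our worst-case comparison is in the spirit of work on anonymous pricing [Alaei et al., 2019].

Covering space with randomly placed balls is an idea of Rogers [1957]; see Bukh et al. [2025] for recent results. Coxeter, Few and Rogers [1959], Erdős, Few and Rogers [1964], and Hoehner and Kur [2025] limit how much balls or caps of a given density can cover. Such bounds do not settle our question, because the firm pays nothing for density, and a very dense set can still be far from most points.

Our proof uses the mixed complex of Edelsbrunner [1999], parameterized by proximal maps [Moreau, 1965]. The binomial volume identity in Lemma 7 is due to Edelsbrunner and Nikitenko [2020, Corollary 5.1]. Bounding volumes through Jacobians of averaged monotone maps is a standard transport method [McCann, 1997]. To our knowledge, Lemmas 8 and 9 and the resulting Theorem 6 are new.

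## 2 Anonymous performative power

Let $\mathcal U$ be a finite population. Participant $u$ has original features $o(u)\in\mathbb R^d$ and pays $|y-o(u)|$ to present features $y$. Acceptance is worth the same positive surplus to everyone, and we scale this surplus to $1$.

The current features $x(u)$ satisfy $r(u):=|x(u)-o(u)|\le1$. They are otherwise arbitrary and may reflect earlier personalization. The population is *at rest* if $x(u)=o(u)$ for all $u$, as happens when the firm currently accepts everyone.

An *anonymous classifier* is a closed acceptance set $A\subseteq\mathbb R^d$. Write $D_A(x)$ for the distance from $x$ to $A$. The best response $x_A(u)$ is a point of $A$ nearest to $o(u)$ if $D_A(o(u))<1$, and is $o(u)$ if $D_A(o(u))>1$. At equality either is allowed. All our results hold for every way of breaking ties.

**Definition 1.** The *anonymous performative power* of the firm is
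$$\mathrm P_{\rm anon}:=\sup_A\frac1{|\mathcal U|}\sum_{u\in\mathcal U}|x_A(u)-x(u)|.$$

A personalizing firm chooses a separate set for each participant. It can send $u$ to the far side of the unit ball around $o(u)$, so its power is
$$\mathrm P_{\rm pers}=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\bigl(1+r(u)\bigr).$$
This is the upper bound of Hardt, Jagadeesan and Mendler-Dünner in our setting.

Anonymity links the responses of different participants. The function
$$\varphi_A(x):=\frac{|x|^2-\min\{D_A(x)^2,1\}}2=\max\Bigl\{\frac{|x|^2-1}2,\ \sup_{a\in A}\Bigl(\langle a,x\rangle-\frac{|a|^2}2\Bigr)\Bigr\}\tag{1}$$
is convex. A best response from $x$ is the gradient of a term that attains the maximum, so it is a subgradient of $\varphi_A$ at $x$.

## 3 The value of personalization

Logarithms are natural, and asymptotic statements refer to $d\to\infty$.

### 3.1 A classifier that uses no data

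The *Poisson classifier* with parameter $\lambda$ accepts the points of a homogeneous Poisson process $\Pi$ that has $\lambda$ points per unit ball on average.

**Lemma 1.** *Fix $x\in\mathbb R^d$ and let $D=D_\Pi(x)$. The nearest point of $\Pi$ is almost surely unique, and its direction from $x$ is uniform and independent of $D$. Moreover,*
$$\mathbb P(D>1)=e^{-\lambda},\qquad \mathbb E(1-D)_+\le\frac{\log\lambda+\gamma+e^{-\lambda}/\lambda}{d}.$$

The first quantity is the chance that a participant is out of reach. The second is the expected *slack*, the budget left unspent by a participant who is within reach. The choice $\lambda=\log d+\log\log d$ balances the two.

### 3.2 Populations at rest

**Theorem 2.** *Over all finite populations at rest in $\mathbb R^d$,*
$$\inf\frac{\mathrm P_{\rm anon}}{\mathrm P_{\rm pers}}=1-\frac{\log\log d+\gamma+o(1)}d.$$
*The Poisson classifier achieves this guarantee in expectation for every participant.*

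Thus a firm that knows nothing about the features of its participants can make each of them spend almost the whole surplus. On the hardest populations, complete knowledge of the features adds only $o(1/d)$.

**Remark (Other norms).** The two estimates in Lemma 1 use only the scaling of volume. The guarantee in Theorem 2 therefore holds whenever cost and distance are the same norm. For the maximum norm, a random translate of $2\mathbb Z^d$ does better, giving expected movement $d/(d+1)$. So the Euclidean norm is asymptotically the worst one for the firm, and no argument valid for all norms can produce the $\log\log d$ loss.

### 3.3 Arbitrary populations

If participants have already moved, a personalizing firm can reverse each displacement. The Poisson classifier instead sends them in nearly orthogonal directions. In the worst case this is optimal.

**Theorem 3.** *Over all finite populations in $\mathbb R^d$, with arbitrary current features satisfying $r(u)\le1$,*
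$$\inf\frac{\mathrm P_{\rm anon}}{\mathrm P_{\rm pers}}=\frac1{\sqrt2}\Bigl(1-\frac{\log\log d+\gamma+\frac14+o(1)}{2d}\Bigr).$$
*The Poisson classifier achieves this guarantee in expectation.*

The leading constant is the same if the current state must itself come from an anonymous classifier.

**Example 1.** Two participants have original features $\pm\delta e_1$, where $0<\delta<1$. The firm currently accepts $\{\pm e_1\}$, so they present $\pm e_1$ and $\mathrm P_{\rm pers}=2-\delta$. By (1), their responses $y_\pm$ to any anonymous classifier satisfy $\langle y_+-y_-,e_1\rangle\ge0$. Since $|y_\pm|\le1+\delta$,
$$|y_+-e_1|^2+|y_-+e_1|^2\le2+2(1+\delta)^2.$$
Hence $\mathrm P_{\rm anon}\le\sqrt{1+(1+\delta)^2}$, which tends to $\sqrt2$ as $\delta\to0$.

A constant fraction of power survives in low dimension as well.

**Proposition 4.** *For every $d\ge1$ and every finite population, $\mathrm P_{\rm anon}\ge(\sqrt2-1)\mathrm P_{\rm pers}$. For $d=1$ the constant is optimal.*

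## 4 Reach versus slack

The hard populations are fine grids in large cubes. They turn the firm's problem into one about periodic point sets.

Call $A$ *periodic* if it is nonempty, locally finite, and invariant under $L\mathbb Z^d$ for some $L>0$. For such a set, let $X$ be uniform on $[0,L)^d$ and abbreviate $D=D_A(X)$. Let $v_A(X)$ be the best response from $X$ minus $X$. It is almost surely unique, and
$$1-|v_A(X)|=\mathbf 1\{D>1\}+(1-D)_+.\tag{2}$$

**Lemma 5.** *Fix $d$, a number $\varepsilon>0$, and a random vector $w$ in the unit ball, independent of $X$. There is a finite population with*
$$\mathrm P_{\rm pers}\ge1+\mathbb E|w|-\varepsilon,\qquad \mathrm P_{\rm anon}\le\sup_{A\text{ periodic}}\mathbb E|v_A(X)-w|+\varepsilon.$$
*If $w=0$, the population is at rest.*

It remains to show that the two losses in (2) cannot both be small. This is our main technical result.

**Theorem 6.** *Let $\lambda=\lambda(d)$ satisfy $\lambda\to\infty$ and $\lambda=o(d)$. Every periodic $A\subset\mathbb R^d$ with $\mathbb P(D>1)\le e^{-\lambda}$ satisfies*
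$$\mathbb E(1-D)_+\ \ge\ \mathbb E\min\Bigl\{(1-D)_+,\frac{\lambda^2}d\Bigr\}\ \ge\ \frac{\log\lambda+\gamma-o(1)}d,$$
*where the $o(1)$ does not depend on $A$. Conversely, some periodic set has $\mathbb P(D>1)\le e^{-\lambda}$ and $\mathbb E(1-D)_+\le(\log\lambda+\gamma+o(1))/d$.*

The proof builds an injective map that pushes points away from $A$. On average the map increases the distance to $A$ by at least about $(\log\lambda+\gamma)/d$. At the same time it compresses volume too little to fit more than a small fraction of space into the region $\{D>1\}$. Most points are therefore still within reach after the push, so they had that much slack before it. The details are in Appendices A.1 and A.4.

## 5 Discussion

In this model, removing identifiers does little to limit a firm that can use complicated rules. The power is also compatible with almost unchanged decisions. Given a closed set $A_0$, consider $\partial A_0\cup(\Pi\cap A_0)$. Participants outside $A_0$ have the same best responses as before, and those inside are still accepted with probability at least $1-e^{-\lambda}$. Yet everyone at depth greater than $1$ inside $A_0$ now responds to the Poisson classifier. This suggests that limits on personalization should be considered together with limits on the shape of the rule.

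Our results assume exact best responses to a known and possibly irregular acceptance set. They do not cover restricted classes such as halfspaces, unequal surpluses, or a distance unrelated to the cost. The hard populations are very large, and we have not optimized their size or the error terms. We leave open the exact ratios for fixed $d\ge2$, and the second-order term in Theorem 3 when the current state must come from an anonymous classifier.

## A Proofs

### A.1 Auxiliary results

Throughout this subsection, $A$ is periodic and $D_A\le4$ everywhere.

**Mixed cells.** Let $N(z)$ be the set of points of $A$ nearest to $z$. The function $\psi(z)=(|z|^2-D_A(z)^2)/2$ is convex, with $\partial\psi(z)=\operatorname{conv}N(z)$. For $s\in(0,1)$, let $z_s=z_s(x)$ be the unique minimizer of
$$(1-s)|z|^2/2+s\psi(z)-\langle x,z\rangle.$$
The optimality condition says that $x$ has a unique representation
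$$x=(1-s)z_s+s\,m_s,\qquad m_s\in\operatorname{conv}N(z_s).\tag{3}$$
We have $|z_s-m_s|\le4$ and $|z_s-x|\le4s$. Uniqueness and boundedness make $z_s(x)$ continuous in $(s,x)$. Monotonicity of $\partial\psi$ gives
$$\langle z_s(x)-z_s(x'),x-x'\rangle\ge(1-s)|z_s(x)-z_s(x')|^2.\tag{4}$$
In particular, $z_s$ is $(1-s)^{-1}$-Lipschitz.

Let $\sigma$ be a set of the form $N(z)$, with affine dimension $k$. Let $c_\sigma$ and $\rho_\sigma$ be its circumcenter and circumradius within its affine hull. The set $F_\sigma=\{z:N(z)=\sigma\}$ is bounded and convex. It is relatively open in the $(d-k)$-dimensional flat that meets $\operatorname{aff}\sigma$ orthogonally at $c_\sigma$.

By (3), the cells $(1-s)F_\sigma+s\operatorname{conv}\sigma$ partition $\mathbb R^d$. There are finitely many modulo $L\mathbb Z^d$. On the cell of $\sigma$, split $x-c_\sigma=x_\parallel+x_\perp$ into parts parallel and orthogonal to $\operatorname{aff}\sigma$. Then
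$$z_s=c_\sigma+\frac{x_\perp}{1-s},\qquad m_s=c_\sigma+\frac{x_\parallel}s.\tag{5}$$
Let $K_s(x)$ be the affine dimension of $N(z_s(x))$. By (5), almost everywhere $\nabla z_s=Q_s/(1-s)$, where $Q_s$ is an orthogonal projection of rank $d-K_s$.

**Lemma 7.** *The variable $K_s(X)$ has law $\mathrm{Bin}(d,s)$. Given $K_s=k$, the law of $(\sigma,z_s,m_s)$ modulo translations does not depend on $s$. Given $\sigma$, the point $m_s$ is uniform on $\operatorname{conv}\sigma$.*

*Proof.* The cell of $\sigma$ is an orthogonal product, with volume
$$s^k(1-s)^{d-k}\operatorname{vol}_k(\operatorname{conv}\sigma)\operatorname{vol}_{d-k}(F_\sigma).$$
This gives the last two claims. It also shows that $\mathbb P(K_s=k)=V_k\,s^k(1-s)^{d-k}$ with $V_k$ independent of $s$. These probabilities sum to $1$ for every $s$. The polynomials $s^k(1-s)^{d-k}$ are linearly independent, so $V_k=\binom dk$. ∎

The next lemma measures how far $z_s$ pushes points away from $A$. Define
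$$g(s)=|x-m_s|^2,\qquad \Gamma_s(x)=s\,g(s)+\int_0^sg(t)\,\mathrm dt.$$
Since $g(s)=(1-s)^2|z_s-m_s|^2\le16(1-s)^2$, we have $0\le\Gamma_s\le32s$.

**Lemma 8.** *For almost every $x$ and all $s\in(0,1)$,*
$$D_A(z_s)^2-|z_s-x|^2\ge D_A(x)^2+\Gamma_s(x).\tag{6}$$
*Moreover,*
$$\mathbb E\,\Gamma_s(X)\ge\frac{2\,\mathbb ED^2}{d+1}\Bigl(\log(sd)+\gamma-\frac2{sd}-3s\log\frac es\Bigr).\tag{7}$$

*Proof.* **Step 1: Pointwise identities.** Fix $x$ with a unique nearest point in $A$. With $\sigma=N(z_s)$, put
$$b(s)=|m_s-c_\sigma|^2,\qquad h(s)=D_A(z_s)^2-|z_s-m_s|^2=\rho_\sigma^2-b(s)\ge0.$$
Both $g$ and $h$ are continuous in $s$. Only finitely many $\sigma$ occur as $s$ varies. By (5) and convexity, each occurs on an interval, where
$$h=\rho_\sigma^2-|x_\parallel|^2/s^2,\qquad g=|x_\perp|^2+(1/s-1)^2|x_\parallel|^2.$$
Hence, at all but finitely many $s$,
$$h'=2b/s,\qquad g'=-(1-s)h'.\tag{8}$$
For small $s$ the set $\sigma$ is a single point, so $h=0$ and $g=D_A(x)^2$. Also $g(s)\to0$ as $s\to1$. Integrating (8) by parts gives
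$$g(s)=\int_s^1\bigl(h(t)-h(s)\bigr)\mathrm dt,\qquad D_A(x)^2=\int_0^1h(t)\,\mathrm dt.\tag{9}$$

The left side of (6) equals $h+\frac{1+s}{1-s}g$, which is at least $h+(1+s)g+sg$. The function $h+(1+s)g$ starts at $D_A(x)^2$, and its derivative is $g+s^2h'\ge g$. This proves (6).

**Step 2: A recurrence across dimensions.** Let $h_k$ and $b_k$ be the means of $h(s)$ and $b(s)$ given $K_s=k$. By Lemma 7 they do not depend on $s$. Note that $h_0=b_0=0$. Put
$$H(s)=\mathbb Eh(s)=\sum_k\mathbb P(K_s=k)\,h_k.$$
Differentiating the binomial probabilities gives
$$sH'(s)=\sum_{k\ge1}\mathbb P(K_s=k)\,k(h_k-h_{k-1}).$$
By (8) and Fubini's theorem, also $sH'(s)=2\,\mathbb Eb(s)$. Comparing coefficients yields
$$k(h_k-h_{k-1})=2b_k.\tag{10}$$

A uniform point in a $k$-simplex with vertices $y_0,\dots,y_k$ has mean squared norm
$$\frac{\sum_i|y_i|^2+|\sum_iy_i|^2}{(k+1)(k+2)}.$$
Triangulate $\operatorname{conv}\sigma$ using its own vertices, and apply this formula with the origin at $c_\sigma$. We obtain $\mathbb E[b\mid\sigma]\ge\rho_\sigma^2/(k+2)$. Since $\rho_\sigma^2=h+b$, it follows that $b_k\ge h_k/(k+1)$. By (10),
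$$h_{k-1}\le\frac{(k-1)(k+2)}{k(k+1)}h_k.$$
Thus $\alpha_k:=(k+2)h_k/k$ is nondecreasing for $1\le k\le d$.

**Step 3: A lower bound on $\mathbb Eg$.** Let $\beta(s)=\mathbb E[2/(K_s+2)]$, which decreases in $s$. Let $\alpha(s)=H(s)/(1-\beta(s))$. Then $\alpha(s)$ is the average of the $\alpha_k$ with weights proportional to
$$\binom dk\frac k{k+2}\Bigl(\frac s{1-s}\Bigr)^k.$$
Its derivative with respect to $\log\frac s{1-s}$ is the covariance of $k$ and $\alpha_k$ under these weights. That covariance is nonnegative, so $\alpha$ is nondecreasing.

Put $J(s)=\int_s^1(\beta(s)-\beta(t))\,\mathrm dt\in[0,1]$. By (9) and the monotonicity of $\alpha$, we have $\mathbb Eg(s)\ge\alpha(s)J(s)$ and
$$\mathbb ED^2-\mathbb Eg(s)=\int_0^1H(\min\{s,t\})\,\mathrm dt\le\alpha(s)\Bigl(\int_0^1(1-\beta(t))\,\mathrm dt-J(s)\Bigr)\le\alpha(s)\bigl(1-J(s)\bigr).$$
Together these give $(1-J)\,\mathbb Eg\ge J\,(\mathbb ED^2-\mathbb Eg)$, that is,
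$$\mathbb Eg(s)\ge J(s)\,\mathbb ED^2.\tag{11}$$

**Step 4: Binomial estimates.** For $K\sim\mathrm{Bin}(n,t)$ we have $\mathbb E\frac1{K+1}\le\frac1{(n+1)t}$. Hence $\beta(t)\le\frac2{(d+1)t}$, and
$$J(s)\ge\beta(s)-\frac2{d+1}\log\frac es.\tag{12}$$
Let $K'\sim\mathrm{Bin}(d+1,s)$. The identity $\int_0^s\mathbb P(K_t=k)\,\mathrm dt=\mathbb P(K'>k)/(d+1)$ gives
$$\frac{d+1}2\int_0^s\beta(t)\,\mathrm dt=\mathbb E\sum_{j=2}^{K'+1}\frac1j\ge\mathbb E\log(K'+1)+\gamma-1\ge\log(sd)+\gamma-1.$$
The last step uses $\mathbb E\log(K'+1)\ge-\log\mathbb E\frac1{K'+1}$. Jensen's inequality also gives
$$\frac{d+1}2\,s\beta(s)\ge\frac{sd}{sd+2}\ge1-\frac2{sd}.$$
Finally, $s\log\frac es+\int_0^s\log\frac et\,\mathrm dt\le3s\log\frac es$. Combining these three estimates with (11) and (12) proves (7). ∎

**Averaging the maps.** Each $z_s$ collapses volume wherever $K_s>0$, so we average over $s$. Fix $1\le\Lambda<d$ and put $\tau=\Lambda/d$. Define
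$$W(s)=\frac{Cs}{s+\tau},\qquad C=\frac1{1-\tau\log(1+1/\tau)}.$$
Then $W(0)=0$ and $\int_0^1W=1$. Hence $\pi(\mathrm ds)=(1-s)W'(s)\,\mathrm ds$ is a probability measure on $(0,1)$. Set
$$S(x)=\int_0^1z_s(x)\,\pi(\mathrm ds).$$
The function $z\mapsto D_A(z)^2-|z-x|^2$ is concave. Jensen's inequality and (6) therefore give, for almost every $x$,
$$D_A(S(x))^2\ge D_A(x)^2+\int_0^1\Gamma_s(x)\,\pi(\mathrm ds).\tag{13}$$

**Lemma 9.** *Let $G=\{x:D_A(S(x))>1\}$ and $p=\mathbb P(X\in G)$. There is an absolute constant $C_0$ such that, if $p>0$,*
$$\mathbb P(D>1)\ge p\exp\bigl(-\Lambda-C_0\sqrt\Lambda\,p^{-1/4}\bigr).$$

*Proof.* By (4), $S$ is $W(1)$-Lipschitz. If $x\ne x'$, then $z_s(x)\ne z_s(x')$ whenever $8s<|x-x'|$. So (4) also gives $\langle S(x)-S(x'),x-x'\rangle>0$. Since $S$ commutes with translations by $L\mathbb Z^d$, it induces an injective Lipschitz map of the torus.

By Fubini's theorem and dominated convergence, $\nabla S=\int_0^1Q_sW'(s)\,\mathrm ds$ almost everywhere. For $\eta>0$ let
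$$B(s)=\eta I+\int_0^sQ_tW'(t)\,\mathrm dt.$$
Then $0\prec B(s)\preceq(\eta+W(s))I$. For almost every $s$,
$$(\log\det B)'=W'\operatorname{tr}(B^{-1}Q_s)\ge(d-K_s)\frac{W'}{\eta+W}.$$
Integrating and letting $\eta\to0$ gives
$$\log\det\nabla S\ge d\log W(1)-Z,\qquad Z:=\int_0^1K_s\frac{\tau}{s(s+\tau)}\,\mathrm ds.$$
By Lemma 7, $\mathbb EZ=\Lambda\log(1+1/\tau)\le d\log C$. Also $d\log W(1)=d\log C-d\log(1+\tau)\ge d\log C-\Lambda$. Therefore
$$\log\det\nabla S\ge-\Lambda-(Z-\mathbb EZ).$$

The fourth central moment of $K_s$ is at most $sd+3(sd)^2$. By Minkowski's inequality and the substitution $s=\tau t$,
$$\|Z-\mathbb EZ\|_4\le\sqrt\Lambda\int_0^\infty\frac{(t+3t^2)^{1/4}}{t(1+t)}\,\mathrm dt=:C_0\sqrt\Lambda.$$
Hölder's inequality gives $\mathbb E[Z-\mathbb EZ\mid X\in G]\le C_0\sqrt\Lambda\,p^{-1/4}$.

Finally, $S(G)\subseteq\{D_A>1\}$. The change of variables formula for injective Lipschitz maps yields $\mathbb P(D>1)\ge\mathbb E[\mathbf 1_G\det\nabla S]$. Jensen's inequality, conditionally on $G$, completes the proof. ∎

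### A.2 Proof of Lemma 1

The claims about uniqueness and direction follow by writing the Poisson process in polar coordinates around $x$. Since $\mathbb P(D>t)=e^{-\lambda t^d}$, the variable $V=\lambda D^d$ is standard exponential. We have
$$d\,(1-D)_+\le\Bigl(\log\frac\lambda V\Bigr)_+\le\log\frac\lambda V+\Bigl(\frac V\lambda-1\Bigr)_+.$$
Take expectations, using $\mathbb E\log V=-\gamma$ and $\mathbb E(V-\lambda)_+=e^{-\lambda}$. ∎

### A.3 Proof of Lemma 5

Both expectations in the statement are of $1$-Lipschitz functions of $w$. At a loss of $\varepsilon/3$, we may therefore assume that $w$ is uniform on a finite list $w_1,\dots,w_M$ in the unit ball. If $w=0$, no change is needed.

Choose an integer $L$ so that at most an $\varepsilon/6$ fraction of $\Omega=[0,L)^d$ lies within distance $3$ of its boundary. For each $o\in\Omega\cap\frac1n\mathbb Z^d$ and each $j$, create a participant with original features $o$ and current features $o+w_j$. This population satisfies the bound on $\mathrm P_{\rm pers}$.

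Fix a closed set $A$ and best responses to it. Take the accepted responses that lie in $\Omega$, add the origin, and extend by $L\mathbb Z^d$ to a periodic set $A'$. Consider a participant whose original features are more than $2$ from the boundary. The points of $A'$ within their reach all belong to $A$, and include their response if it was accepted. Their response is therefore also a best response to $A'$.

Let $[x]_n$ denote $x$ rounded down to the grid. We claim that
$$\delta_n:=\sup_{A'}\ \mathbb E\sup_{y\in\partial\varphi_{A'}([X]_n)}|y-\nabla\varphi_{A'}(X)|\longrightarrow0,$$
where $A'$ ranges over periodic sets with period $L$.

Suppose the claim fails along a sequence $A'_n$. The functions $\min\{D_{A'_n}^2,1\}$ are bounded and $2$-Lipschitz. Along a subsequence, $\varphi_{A'_n}$ therefore converges uniformly to a convex function $\varphi$. We use the following case of Rockafellar [1970, Theorem 24.5]: if finite convex functions $\varphi_n$ converge pointwise to a finite function $\varphi$ that is differentiable at $x$, and $x_n\to x$, then every sequence $y_n\in\partial\varphi_n(x_n)$ converges to $\nabla\varphi(x)$. Apply this with $x_n=[x]_n$ and with $x_n=x$. The integrand is bounded and tends to zero almost everywhere, which is a contradiction.

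Best responses are subgradients by (1), and $\nabla\varphi_{A'}(X)=X+v_{A'}(X)$ almost surely. Participants near the boundary change by at most $2$. For $n>\sqrt d$, the average change caused by $A$ is thus at most
$$\mathbb E|v_{A'}(X)-w|+\delta_n+\frac{\sqrt d}n+\frac\varepsilon3.$$
Choose $n$ so that $\delta_n+\sqrt d/n\le\varepsilon/3$. This choice does not depend on $A$. ∎

### A.4 Proof of Theorem 6

Write $T=\mathbb E\min\{(1-D)_+,\lambda^2/d\}$. None of the error terms below depends on $A$.

**Filling large holes.** Replace the period by a multiple so that $L\ge4$. While some point is more than $4$ from the current set, add it together with its translates. The added points are at least $4$ apart, so the process stops, and their unit balls occupy at most a $2^{-d}$ fraction of space. This changes $T$ by at most $2^{-d}$ and does not increase $\mathbb P(D>1)$. We may therefore assume $D_A\le4$.

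**The second moment.** We may also assume $T\le(\log\lambda+1)/d$, since otherwise we are done. Markov's inequality gives $\mathbb P(1-D>\lambda^2/d)\le(\log\lambda+1)/\lambda^2$. Hence
$$\mathbb ED^2\ge1-2\,\mathbb E(1-D)_+\ge1-2(\log\lambda+1)\Bigl(\frac1d+\frac1{\lambda^2}\Bigr)=1-o\Bigl(\frac1{\log\lambda}\Bigr).\tag{14}$$

**Most points stay within reach.** Construct $S$ with $\Lambda=\lambda-\lambda^{9/10}$. Then $\tau\to0$ and $C\to1$. If $p\ge\Lambda^{-3/2}$, Lemma 9 gives
$$\mathbb P(D>1)\ge\exp\bigl(-\Lambda-C_0\Lambda^{7/8}-\tfrac32\log\Lambda\bigr)>e^{-\lambda}$$
for large $d$, contrary to the hypothesis. So $p<\Lambda^{-3/2}$.

**These points have slack.** Let
$$\mathcal I=[\tau\Lambda^{-1/4},\tau\Lambda^{1/4}]\cap(0,1),\qquad Y=\frac12\int_{\mathcal I}\Gamma_s(X)\,\pi(\mathrm ds).$$
For large $d$ we have $0\le Y\le16\Lambda^{5/4}/d\le\lambda^2/d$. Outside $G$, inequality (13) gives $2Y\le1-D^2\le2(1-D)$. Consequently
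$$T\ge\mathbb EY-\frac{16\Lambda^{5/4}p}d\ge\mathbb EY-o(1/d).\tag{15}$$

In the variable $t=s/\tau$, we have $sd=\Lambda t$, and $\pi$ has density $C(1-\tau t)_+/(1+t)^2$. It follows that $\pi(\mathcal I)\ge1-2C\Lambda^{-1/4}$, and that $2/(sd)\le2\Lambda^{-3/4}$ on $\mathcal I$. By dominated convergence,
$$\int_{\mathcal I}\log t\,\mathrm d\pi\to\int_0^\infty\frac{\log t}{(1+t)^2}\,\mathrm dt=0,\qquad\int_{\mathcal I}s\log\frac es\,\mathrm d\pi\to0.$$
Integrating (7) over $\mathcal I$ now gives
$$\mathbb EY\ge\frac{\mathbb ED^2}{d+1}\bigl(\log\Lambda+\gamma-o(1)\bigr).$$
Together with (14), (15) and $\log\Lambda=\log\lambda-o(1)$, this proves the lower bound.

**Sharpness.** Take a Poisson process on the torus of side $4$ with $\lambda+2\log\lambda$ points per unit ball on average. The estimates of Lemma 1 apply, since they depend only on one unit ball. Averaged over the process, the quantity
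$$d\,\mathbb E_X(1-D)_++\lambda e^{\lambda}\,\mathbb P_X(D>1)$$
is at most $\log\lambda+\gamma+o(1)$. Some realization satisfies this bound. For large $d$ the bound is below $\lambda$, so that realization has $\mathbb P_X(D>1)<e^{-\lambda}$. In particular it is nonempty, and it has both required properties. ∎

### A.5 Proof of Theorem 2

Put $\ell=(\log\log d+\gamma)/d$. Use the Poisson classifier with $\lambda=\log d+\log\log d$, and let $R$ be the distance from a participant's original features to their response. Lemma 1 and the identity in (2) give
$$\kappa:=\mathbb ER\ge1-\ell-o(1/d).\tag{16}$$
At rest, $\mathrm P_{\rm pers}=1$ and $\mathrm P_{\rm anon}\ge\kappa$. This proves the guarantee.

For the converse, put $\delta=(\log d)^2/d$. We claim that, uniformly over periodic $A$,
$$\tfrac25\,\mathbb P(D>1)+\mathbb E\min\{(1-D)_+,\delta\}\ge\ell-o(1/d).\tag{17}$$
If $\mathbb P(D>1)>(\log d)/d$, the first term suffices for large $d$. Otherwise apply Theorem 6 with $\lambda=\log d-\log\log d$.

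By (2) and (17), every periodic $A$ has $\mathbb E|v_A(X)|\le1-\ell+o(1/d)$. Now apply Lemma 5 with $w=0$ and $\varepsilon=d^{-2}$. ∎

### A.6 Proof of Theorem 3

Keep $\ell$, $\delta$, $R$ and $\kappa$ from the previous proof. Let $\xi$ be the first coordinate of a uniform unit vector. It is symmetric, with $\mathbb E\xi^2=1/d$ and $\mathbb E\xi^4\le3/d^2$. Taylor expansion gives
$$\mu:=\mathbb E\sqrt{1-\xi}=1-\frac1{8d}+O(d^{-2}).$$

**The guarantee.** Consider a participant with $r=r(u)$. By Lemma 1, their change under the Poisson classifier is distributed as $\sqrt{R^2+r^2-2Rr\xi}$, with $\xi$ independent of $R$. The function $t\mapsto\mathbb E\sqrt{1-t\xi}$ is even and concave on $[-1,1]$, so it is at least $\mu$ there. The expected change is therefore at least
$$\mu\,\mathbb E\sqrt{R^2+r^2}\ \ge\ \mu\sqrt{\kappa^2+r^2}\ \ge\ \frac{\mu\,(1+r)}{\sqrt{1+\kappa^{-2}}},$$
by the Jensen and Cauchy–Schwarz inequalities. By (16), the coefficient of $1+r$ is at least
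$$\frac1{\sqrt2}\Bigl(1-\frac\ell2-\frac1{8d}-o(1/d)\Bigr).$$
Averaging over participants proves the guarantee.

**The converse.** Let $w$ be uniform on the unit sphere, and put $F(t)=\mathbb E|te_1-w|$. By rotation invariance, $\mathbb E|v_A(X)-w|=\mathbb EF(|v_A(X)|)$. The function $F$ is even and convex, with $F(0)=1$ and $F(1)=\sqrt2\,\mu$. For $0\le t<1$,
$$F'(t)=\mathbb E\frac{t-\xi}{\sqrt{1+t^2-2t\xi}}.$$
The integrand is bounded by $1$ in absolute value and is smooth near $(t,\xi)=(1,0)$. Since $\mathbb E|\xi|\le d^{-1/2}$, we obtain
$$q:=F'(1-\delta)=\frac1{\sqrt2}+O(d^{-1/2}).$$

Convexity gives $F(1)-F(t)\ge q\min\{1-t,\delta\}$ on $[0,1]$. For large $d$ we also have $F(1)-F(0)\ge\frac25\ge\frac25q$. Use the first bound when $D\le1$ and the second when $D>1$. By (17), every periodic $A$ satisfies
$$\mathbb E|v_A(X)-w|\le\sqrt2\,\mu-q\bigl(\ell-o(1/d)\bigr)=\sqrt2\Bigl(1-\frac\ell2-\frac1{8d}+o(1/d)\Bigr).$$
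Lemma 5 with $\varepsilon=d^{-2}$ gives a population with this bound on $\mathrm P_{\rm anon}$ and with $\mathrm P_{\rm pers}\ge2-d^{-2}$. Dividing completes the proof. ∎

### A.7 Proof of Proposition 4

Accept $\{x:x_1\in2\mathbb Z+U\}$, with $U$ uniform on $[0,2)$. Each participant responds with $o(u)+\zeta e_1$, where $\zeta$ is uniform on $[-1,1]$. Let $w=x(u)-o(u)$ and $r=|w|$. The triangle inequality gives
$$|\zeta e_1-w|+|\zeta e_1+w|\ge2\max\{|\zeta|,r\}.$$
By the symmetry of $\zeta$, the expected change is at least
$$\mathbb E\max\{|\zeta|,r\}=\frac{1+r^2}2=(\sqrt2-1)(1+r)+\frac{(r-\sqrt2+1)^2}2.$$
Averaging over participants proves the inequality.

Now let $d=1$ and $r=\sqrt2-1$, and let $w$ be uniform on $\{\pm r\}$. For periodic $A$,
$$\mathbb E|v_A(X)-w|=\mathbb E\max\{|v_A(X)|,r\}=r+\int_0^1(t-r)_+f(t)\,\mathrm dt,$$
where $f$ is the density of $D$. Within each gap of $A$, the variable $D$ is uniform between zero and half the length of the gap, so $f$ is nonincreasing. By Chebyshev's integral inequality, the integral is at most $\int_0^1(t-r)_+\,\mathrm dt=(1-r)^2/2$.

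The total is therefore at most $(1+r^2)/2=(\sqrt2-1)(1+r)$. Lemma 5 with $\varepsilon\to0$ shows that the constant is optimal. ∎
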